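# On the worst-case complexity of Truncated Newton methods based on a modified Bunch and Kaufman decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** Caliciotti, Fasano, Potra and Roma modified the SYMMBK algorithm so that it supplies gradient–related directions to a Truncated Newton method. We determine how slow the resulting method can be. We assume exact arithmetic, residual–based truncation, and an Armijo or exact linesearch. The objective function is bounded below, with bounded and Lipschitz continuous Hessian. If the directions have norm at most $M$, the gradient norm falls below $\epsilon$ within $O(M^{3/2}\epsilon^{-3})$ outer iterations. For all $M\ge3$ and $\epsilon\le1$ we construct a function of $O(\log(M/\epsilon))$ variables which attains this bound, for every pivoting parameter and every forcing sequence. Hence the method can be slower than steepest descent by a factor of order $1/\epsilon$. If no bound on the directions is imposed, its worst case at fixed accuracy is exponential in the dimension $n$. With Conjugate Gradient inner iterations and the usual square root forcing term, the worst case is instead $\Theta(n^{3/4}\epsilon^{-9/4})$.

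**Keywords** Large scale optimization · Truncated Newton method · Bunch and Kaufman decomposition · Gradient–related directions · Worst-case complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable and possibly nonconvex. A linesearch Truncated Newton method [9] for minimizing $f$ generates the iterates

$$x_{h+1}=x_h+\alpha_hp_h,\qquad h\ge1, \tag{1.1}$$

where $p_h$ comes from a Krylov subspace method applied to Newton's equation

$$\nabla^2f(x_h)\,p=-\nabla f(x_h). \tag{1.2}$$

The Conjugate Gradient (CG) method may break down on an indefinite Hessian. The SYMMBK algorithm [8] avoids this by using $1\times1$ and $2\times2$ pivots [2], but it may return an ascent direction. Caliciotti et al. [3] therefore insert a parameter $\omega$ in the pivoting test and reverse the ascent terms of the solution. Their goal is a *gradient–related* direction, namely one satisfying

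$$\|p_h\|\le M,\qquad \nabla f(x_h)^Tp_h\le-\sigma\|\nabla f(x_h)\|^2, \tag{1.3}$$

with $M,\sigma>0$ independent of $h$. If the iterates stay in a compact set, (1.3) and an Armijo linesearch give $\nabla f(x_h)\to0$. They also suggest that an adaptive $\omega$ might improve the method. Negative curvature directions were later obtained from the same decomposition in [10].

Here we ask how far this convergence result can be strengthened into a bound on the number of iterations needed to reach $\|\nabla f(x_h)\|<\epsilon$.

For functions bounded below with bounded and Lipschitz continuous Hessian, the following is known. Steepest descent needs $O(\epsilon^{-2})$ iterations. So do methods for which the first condition in (1.3) is replaced by $\|p_h\|\le M\|\nabla f(x_h)\|$ [7]. Specially designed Newton–Krylov methods achieve $O(\epsilon^{-3/2})$ [13, 17], which is optimal for second order methods [4]. Cartis, Gould and Toint [5, 6] showed that Newton's method can be as slow as steepest descent. When its directions are allowed to be unbounded, Newton's method with a linesearch can fail altogether [12, 14, 15]. To our knowledge, no lower bound beyond $\epsilon^{-2}$ was available on this class for Newton directions satisfying (1.3).

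We prove three results for this class, with its defining constants fixed and large enough.

- Under (1.3), with $M\ge3$ and $\sigma\le1$, the worst case of the method in [3] over all dimensions is $\Theta(M^{3/2}\epsilon^{-3})$. The lower bound holds for every choice of $\omega$ and of the forcing sequence, and also with an exact linesearch. The slow iterates lie in a ball of radius 2, whereas those in [5, 6] travel arbitrarily far as $\epsilon\to0$.
- If no bound $M$ is imposed, the worst case for fixed $\epsilon$ and fixed parameters is $2^{\Theta(n)}$.
- With CG inner iterations and the forcing term of [16, Algorithm 7.1], the worst case is $\Theta(n^{3/4}\epsilon^{-9/4})$ for $n\ge11$. Thus the two inner solvers compared in [3] are exponentially far apart in the worst case.

All three results are proved more generally for Hölder continuous Hessians, with the corresponding exponents.

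The lower bounds come from one construction, which makes the method meet a rotated copy of the same Newton equation at every iteration. Prescribing derivatives along the iterates and then interpolating is the technique of [5, 6, 14, 15]. To keep the iterates bounded, we combine it with Whitney's idea of a function which is not constant on an arc of critical points [19], using a curve of Assouad's type [1].

Sect. 2 describes the algorithms and Sect. 3 gives the upper bounds. Sect. 4 contains the construction and the lower bounds, and Sect. 5 discusses their scope. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $e_i$ is the $i$th coordinate vector. Arithmetic is exact.

## 2 Preliminaries

### 2.1 The outer iterations

We fix $\beta\in(0,1]$ and set

$$\lambda=\frac{2+\beta}{1+\beta}\in[3/2,2).$$

Lipschitz continuous Hessians correspond to $\beta=1$ and $\lambda=3/2$.

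**Assumption 2.1** The function $f$ belongs to $C^2(\mathbb R^n)$. For a constant $L\ge1$ and all $x,x'\in\mathbb R^n$,

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|^\beta,\qquad f(x_1)-\inf f\le L.$$

Given $\mu,\rho\in(0,1)$, the *Armijo linesearch* takes as $\alpha_h$ the first $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_h+\alpha p_h)\le f(x_h)+\mu\alpha\nabla f(x_h)^Tp_h. \tag{2.1}$$

The *exact linesearch* takes a global minimizer of $f(x_h+\alpha p_h)$ over $\alpha\ge0$, which is assumed to exist. All our results hold for both.

**Definition 2.2** For $\epsilon\in(0,1]$, the iterates form an *$\epsilon$-run of length $N$* if $\|\nabla f(x_h)\|\ge\epsilon$ for $1\le h\le N$.

We write (1.2) as $Ad=b$. Given a forcing term $\nu_h\in[0,1)$, the inner iterations stop when the current approximation $d$ satisfies

$$\|Ad-b\|<\nu_h\|b\|. \tag{2.2}$$

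### 2.2 The modified SYMMBK direction

Starting from $q_1=b/\|b\|$, the Lanczos process generates a matrix $Q_k=(q_1,\dots,q_k)$ with orthonormal columns. The matrix $T_k=Q_k^TAQ_k$ is tridiagonal, with diagonal entries $\delta_1,\dots,\delta_k$ and positive off-diagonal entries $\gamma_2,\dots,\gamma_k$. The process ends at row $k$ if $\gamma_{k+1}<\tau$, where $\tau\in(0,1)$ is a tolerance.

SYMMBK computes $T_k=S_kB_kS_k^T$, with $S_k$ unit lower triangular and $B_k$ block diagonal. Let $\eta=(\sqrt5-1)/(2\|A\|)$ and $\omega\in(0,1]$. Suppose the elimination has reached row $i$, and let $a$ be the leading entry of the Schur complement. The next pivot is

$$a\quad\text{if }|a|>\omega\eta\gamma_{i+1}^2,\qquad\qquad \begin{pmatrix}a&\gamma_{i+1}\\ \gamma_{i+1}&\delta_{i+1}\end{pmatrix}\quad\text{otherwise}. \tag{2.3}$$

We allow $\omega$ to change at every test. If the Lanczos process ends at row $i$, then $a$ is the last pivot and is not tested. As in [3], we assume that it is nonzero.

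The diagonal blocks of $S_k$ are identities. Its other nonzero entries lie in the first row of each block. If that row is row $i$, they equal $\gamma_i$ times the last row of the inverse of the preceding pivot.

Let $W_k=(w_1,\dots,w_k)=Q_kS_k^{-T}$ and $\zeta=B_k^{-1}W_k^Tb$. Then $w_1=q_1$ and $W_k^TAW_k=B_k$. Whenever a pivot ends at row $k$, the rule (2.2) is tested on

$$d_k=\sum_{i=1}^k\zeta_iw_i=\|b\|Q_kT_k^{-1}e_1,\qquad\text{for which}\quad \|Ad_k-b\|=\gamma_{k+1}\,|e_k^TT_k^{-1}e_1|\,\|b\|. \tag{2.4}$$

The search direction of [3] is obtained from $d_k$ as follows.

> **Reverse–Scheme** (with parameter $\phi>0$)
>
> 1. If the first pivot is $2\times2$, replace $\zeta_1$ by $\operatorname{sgn}(\zeta_1)\max\{|\zeta_1|,\phi\}$, where $\operatorname{sgn}(0)=1$.
> 2. Change the sign of each term $\zeta_iw_i$ such that $b^T(\zeta_iw_i)<0$.
> 3. Return the sum $p$ of the resulting terms.

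We call **TN–BK** the method (1.1) with this direction. Note that for a $2\times2$ pivot on rows $i,i+1$ we have

$$w_{i+1}=q_{i+1},\qquad b^Tw_{i+1}=0. \tag{2.5}$$

The second term of such a pivot is therefore never reversed and gives no descent, however long it is.

### 2.3 The CG direction

Let $r_0=b,r_1,\dots$ be the CG residuals, let $\bar d_0,\bar d_1,\dots$ be the conjugate directions, and let $a_j=\|r_j\|^2/\bar d_j^TA\bar d_j$. We call **TN–CG** the method (1.1) with

$$p=\sum_{j<k}|a_j|\,\bar d_j,$$

where $k$ is the first index at which (2.2) holds or $\bar d_k^TA\bar d_k\le0$. If $k=0$, then $p=b$. Our results also cover the variant, in the spirit of [11], which continues through negative curvature and stops only on (2.2) or on zero curvature.

For TN–CG we take $\nu_h=\nu(\|\nabla f(x_h)\|)$, where $\nu:(0,\infty)\to(0,1/2]$ is nondecreasing. The choice in [16, Algorithm 7.1] is $\nu(t)=\min\{1/2,\sqrt t\}$.

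## 3 Upper bounds

In this section $C$ denotes positive constants depending only on $\beta,L,\mu,\rho,\phi$. We first estimate the descent, the curvature and the length of the direction.

**Lemma 3.1** *Let $\|A\|\le L$, let $p$ be computed by the Reverse–Scheme, and let $D=b^Tp$. Then*

$$D\ge\min\{\|b\|^2/L,\ \phi\|b\|\}, \tag{3.1}$$

$$p^TAp\le11D+LD^2/\|b\|^2. \tag{3.2}$$

*If $\omega\ge\omega_0>0$ in all the tests, there is also a constant $C_1=C_1(L,\tau,\omega_0)$ such that*

$$\|p\|\le C_1^n\,\big(\|b\|+D/\|b\|\big). \tag{3.3}$$

*Proof* Each term of $p$ gives a nonnegative contribution to $D$. The first term gives $\|b\|^2/|\delta_1|$ if the first pivot is $1\times1$, and at least $\phi\|b\|$ otherwise. This proves (3.1).

Since $W_k^TAW_k=B_k$, the curvature $p^TAp$ is a sum over the pivots. A $1\times1$ pivot $a$ contributes $a\zeta_i^2$ to it, and contributes $|a|\zeta_i^2$ to $D$.

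For a $2\times2$ pivot, write $\gamma=\gamma_{i+1}$, $\delta=\delta_{i+1}$, $\Delta=a\delta-\gamma^2$ and $c=b^Tw_i$. By (2.3),

$$|a\delta|\le\tfrac23\gamma^2,\qquad|\Delta|\ge\tfrac13\gamma^2. \tag{3.4}$$

By (2.5), $\zeta_i=c\delta/\Delta$ and $\zeta_{i+1}=-c\gamma/\Delta$. Let $\xi$ be the coefficient of $w_i$ in $p$, so that $|\xi|\ge|\zeta_i|$. The pivot contributes $|c\xi|$ to $D$, and $a\xi^2+2\gamma\xi\zeta_{i+1}+\delta\zeta_{i+1}^2$ to $p^TAp$. From (3.4),

$$|2\gamma\xi\zeta_{i+1}|\le6|c\xi|,\qquad|\delta|\zeta_{i+1}^2=|c\zeta_i|\,\gamma^2/|\Delta|\le3|c\xi|.$$

If $|\xi|=|\zeta_i|$, then $|a|\xi^2=|c\xi|\,|a\delta|/|\Delta|\le2|c\xi|$. Otherwise $i=1$ and $|\xi|=\phi\le D/\|b\|$, so that $|a|\xi^2\le LD^2/\|b\|^2$. Summing over the pivots gives (3.2).

We turn to (3.3). A tested $1\times1$ pivot has modulus at least $\omega_0\tau^2/(2L)$. A $2\times2$ pivot has entries bounded by $L$, and $|\Delta|\ge\tau^2/3$. Hence the inverses of these pivots, and the banded nilpotent matrix $S_k-I$, have norms bounded in terms of $L,\tau,\omega_0$. It follows that $\|S_k^{-1}\|$ is at most exponential in $n$. So each term of $p$ has norm at most $C_2^n\|b\|$, with $C_2=C_2(L,\tau,\omega_0)$, apart from two possible exceptions.

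- The first term may have been enlarged to norm $\phi$. In this case $\phi\le D/\|b\|$.
- The last term may come from an untested pivot. Then $w_k=Q_kv$ with $v=S_k^{-T}e_k$, and $T_kv$ is a multiple of $e_k$. The first $k-1$ rows give $|v_{j+1}|\le(L/\tau)(|v_j|+|v_{j-1}|)$, where $v_0=0$. Thus $\|v\|\le(2L/\tau)^n|v_1|$. Since $|\zeta_kv_1|\,\|b\|\le D$, we get $\|\zeta_kw_k\|\le(2L/\tau)^nD/\|b\|$.

Adding at most $n$ terms yields (3.3). ∎

**Lemma 3.2** *Let Assumption 2.1 hold, with $A=\nabla^2f(x_h)$ and $b=-\nabla f(x_h)$. If $p=p_h$ satisfies $D=b^Tp>0$ and (3.2), then*

$$f(x_h)-f(x_{h+1})\ge C^{-1}\min\{D,\ \|b\|^2,\ (D/\|p\|)^\lambda\}. \tag{3.5}$$

*Proof* Taylor's formula gives

$$f(x_h+\alpha p)\le f(x_h)-\alpha D+\tfrac12\alpha^2p^TAp+\tfrac12L(\alpha\|p\|)^{2+\beta}.$$

If $\alpha$ violates (2.1), it follows that

$$2(1-\mu)<11\,\frac{\alpha D}{D}+L\,\frac{\alpha D}{\|b\|^2}+L\left(\frac{\alpha D}{(D/\|p\|)^\lambda}\right)^{1+\beta}.$$

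Hence $\alpha D$ is at least a constant times the minimum in (3.5). For the Armijo steplength, either $\alpha_h=1$ or $\alpha_h/\rho$ violates (2.1), and the decrease is at least $\mu\alpha_hD$. The exact linesearch decreases $f$ at least as much. ∎

**Proposition 3.3** *Let Assumption 2.1 hold, and consider an $\epsilon$-run of length $N$.*

*(a) For TN–BK, if $\|p_h\|\le M$ for $h\le N$, with $M\ge1$, then $N\le C(M/\epsilon^2)^\lambda$.*

*(b) For TN–BK with $\omega\ge\omega_0>0$, we have $N\le C\big(\epsilon^{-2}+(C_1^n/\epsilon)^\lambda\big)$.*

*(c) For TN–CG, we have $N\le C\Big(\epsilon^{-2}+\big(\sqrt n/(\epsilon\,\nu(\epsilon))\big)^\lambda\Big)$.*

*Proof* The total decrease of $f$ is at most $L$, so it suffices to bound the minimum in (3.5) from below.

For TN–BK, (3.1) gives $D/\|b\|\ge\epsilon/C$ and $D\ge\epsilon^2/C$. In case (a) we obtain $D/\|p\|\ge\epsilon^2/(CM)$. In case (b), (3.3) gives

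$$\|p\|/D\le C_1^n\big(\|b\|/D+1/\|b\|\big)\le C\,C_1^n/\epsilon.$$

For (c), let first $k\ge1$. The residuals are mutually orthogonal, and $\bar d_j=\|r_j\|^2\sum_{i\le j}r_i/\|r_i\|^2$. Moreover, $\|r_i\|\ge\nu_h\|b\|$ for $i<k$. Therefore, for $j<k$,

$$b^T\bar d_j=\|r_j\|^2,\qquad\|\bar d_j\|\le\frac{\sqrt n}{\nu_h\|b\|}\,\|r_j\|^2.$$

It follows that

$$D=\sum_{j<k}|a_j|\|r_j\|^2\ge\frac{\|b\|^2}{L},\qquad p^TAp=\sum_{j<k}a_j\|r_j\|^2\le D,\qquad\frac D{\|p\|}\ge\frac{\epsilon\,\nu(\epsilon)}{\sqrt n}.$$

These three inequalities also hold for $k=0$, when $p=b$ and $b^TAb\le0$. Lemma 3.2 now gives (c). ∎

Taking $p=b$ in Lemma 3.2 recovers the bound $O(\epsilon^{-2})$ for steepest descent, independently of $n$.

## 4 Our construction

### 4.1 An arc of critical points

We need a long path inside a bounded set, along which a function decreases although its derivatives vanish.

**Lemma 4.1** *There are an absolute constant $c_0\in(0,1)$, a curve $\Gamma:[0,1]\to\mathbb R^8$ with $\Gamma(0)=0$, and a function $F\in C^2(\mathbb R^8)$ such that, for all $t,t'\in[0,1]$,*

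$$c_0|t-t'|^{1/(2+\beta)}\le\|\Gamma(t)-\Gamma(t')\|\le|t-t'|^{1/(2+\beta)}, \tag{4.1}$$

$$F(\Gamma(t))=-t,\qquad\nabla F(\Gamma(t))=0,\qquad\nabla^2F(\Gamma(t))=0.$$

*Moreover, $F$, $\nabla F$ and $\nabla^2F$ are bounded, and $\nabla^2F$ is $\beta$-Hölder continuous.*

*Proof* Let $a=1/(2+\beta)\in[1/3,1/2)$ and $\Lambda=2^{12}$. Define a curve $G$ in $\mathbb C^4=\mathbb R^8$ by

$$G_r(t)=\sum_{l\ge0,\ l\equiv r\ (\mathrm{mod}\ 4)}\Lambda^{-al}\exp(\mathrm i\Lambda^lt),\qquad r=0,1,2,3.$$

Given $s=|t-t'|\in(0,1]$, choose $j\ge0$ with $\Lambda^{-1}<\Lambda^js\le1$. The increment of the $l$th term has modulus

$$2\Lambda^{-al}|\sin(\Lambda^ls/2)|\le\Lambda^{-al}\min\{2,\Lambda^ls\}.$$

Summing separately over $l\le j$ and $l>j$ gives $\|G(t)-G(t')\|\le6s^a$.

Now set $X=\Lambda^{(1-a)j}s$, so that $X\ge\Lambda^{-aj-1}$ and $X\ge s^a/\Lambda$. The increment of the $j$th term has modulus at least $0.9X$. In the same component of $G$, the earlier terms contribute at most $2\Lambda^{-2}X$. The later ones contribute at most $4\Lambda^{-aj-4/3}\le X/4$. Hence $\|G(t)-G(t')\|\ge X/2$, and $\Gamma=(G-G(0))/6$ satisfies (4.1).

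We use the following case of Whitney's extension theorem [18, Ch. VI, Theorem 4]. Suppose a function on a compact set $E\subset\mathbb R^8$ satisfies $|F(u)-F(u')|\le K\|u-u'\|^{2+\beta}$. Then it has a $C^2$ extension whose gradient and Hessian vanish on $E$. The extension and its first two derivatives are bounded, and its Hessian is $\beta$-Hölder continuous. By (4.1), this applies to $E=\Gamma([0,1])$ and $F(\Gamma(t))=-t$. ∎

### 4.2 How one Newton equation can be repeated

The next proposition converts one tridiagonal system, whose solution is almost orthogonal to its right-hand side, into a long run.

**Proposition 4.2** *There is a constant $L_0=L_0(\beta,\rho)$ with the following property. Let $T$ be a nonsingular symmetric tridiagonal matrix of order $k\ge2$, with positive off-diagonal entries and $\|T\|\le7$. Let $z=T^{-1}e_1$ and $\epsilon\in(0,1]$, and assume*

$$z_1\ge1,\qquad\epsilon\|z\|\ge1. \tag{4.2}$$

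*Set $\theta=z_1/\|z\|$ and $n=k+9$. Then there are an integer $N\ge c_0^3(\epsilon\theta)^{-\lambda}$, points $x_1,\dots,x_N\in\mathbb R^n$ of norm less than 2, and a function $f$ with compact level sets satisfying Assumption 2.1 with $L=L_0$, such that:*

*(i) For each $h\le N$ the Hessian $\nabla^2f(x_h)$ is nonsingular, and it is positive definite if $T$ is. For some $U_h\in\mathbb R^{n\times k}$ with orthonormal columns,*

$$\nabla f(x_h)=-\epsilon U_he_1,\qquad\nabla^2f(x_h)U_h=U_hT.$$

*(ii) For each $h<N$, both linesearches lead from $x_h$ to $x_{h+1}$ along the Newton direction $\epsilon U_hz$.*

*Proof* In this proof $C$ denotes constants depending only on $\beta$ and $\rho$.

*Step 1: the length of the steps.* Let $\ell_0=(\epsilon\theta)^{1/(1+\beta)}\le1$. By (4.2), there is an integer $i\ge0$ such that

$$\ell:=\rho^i\epsilon\|z\|\in(\rho\ell_0,\ell_0].$$

Also by (4.2), $\ell_0^{1+\beta}=\epsilon z_1/\|z\|\ge\|z\|^{-2}$. Hence

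$$\epsilon\theta\le\rho^{-2}\ell^{1+\beta},\qquad\|z\|^{-1}\le\ell_0^{(1+\beta)/2}\le\ell_0^\beta\le\rho^{-1}\ell^\beta. \tag{4.3}$$

*Step 2: the iterates.* Let $\hat z=z/\|z\|$, let $\Pi=I-\hat z\hat z^T$, and let $Y\subset\mathbb R^k$ be the range of $\Pi$. We identify $\mathbb R^n$ with $\mathbb R^8\times\mathbb R^2\times Y$ and write $x=(u,v,y)$.

Set $t_1=0$. As long as such a value exists, let $t_{j+1}$ be the first $t\in(t_j,1]$ with $\|\Gamma(t)-\Gamma(t_j)\|=3\ell/5$. By (4.1),

$$(3\ell/5)^{2+\beta}\le t_{j+1}-t_j\le(\ell/c_0)^{2+\beta}. \tag{4.4}$$

The last value $t_J$ satisfies $1-t_J\le(\ell/c_0)^{2+\beta}$. Thus

$$N:=2J-1\ge J\ge(c_0/\ell)^{2+\beta}\ge c_0^3(\epsilon\theta)^{-\lambda}.$$

For $1\le h\le2J$ define $x_h=(\Gamma(t_{\lceil h/2\rceil}),v^h,0)$, where $v^1,v^2,\dots$ run cyclically through

$$(0,0),\quad(0,\ell),\quad(4\ell/5,\ell),\quad(4\ell/5,0).$$

Then $\|x_h\|<2$, and distinct iterates are at distance at least $3c_0\ell/5$.

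Let $s_h=x_{h+1}-x_h$. An odd step changes only the coordinate $v_2$, and an even step changes only $u$ and $v_1$. Therefore

$$\|s_h\|=\ell,\qquad s_h\perp s_{h+1},\qquad s_h\perp Y. \tag{4.5}$$

*Step 3: the data at the iterates.* For $h\le N$, let $U_h$ be the isometry which is the identity on $Y$ and maps $\hat z$ to $s_h/\ell$. With $K_1=10/\rho^2$, we prescribe

$$f_{2j-1}=-K_1t_j,\qquad f_{2j}=-K_1t_j-\epsilon\theta\ell,$$

$$g_h=-\epsilon U_he_1,\qquad H_h=U_hTU_h^T+\ell^\beta(I-U_hU_h^T).$$

Any function with gradient $g_h$ and Hessian $H_h$ at $x_h$ satisfies (i). By (4.3) and (4.4), $K_1(t_{j+1}-t_j)\ge2\epsilon\theta\ell$. So, for $h<N$,

$$\epsilon\theta\ell\le f_h-f_{h+1}\le C\ell^{2+\beta}. \tag{4.6}$$

We have $\hat z^TT\hat z=z_1/\|z\|^2>0$, and (4.5) gives $U_{h+1}^Ts_h=0$. Hence

$$g_h^Ts_h=-\epsilon\theta\ell,\qquad s_h^TH_hs_h>0,\qquad g_{h+1}^Ts_h=0,\qquad s_h^TH_{h+1}s_h>0. \tag{4.7}$$

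*Step 4: interpolation.* Fix a smooth function $\psi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. On any Euclidean space put $\psi(x)=\psi_0(\|x\|^2)$. The first three derivatives of $\psi$ have operator norms bounded independently of the dimension. Define

$$\Phi_0(u,v,y)=K_1F(u)+\psi(y)\left(\tfrac12y^TTy-\epsilon e_1^Ty\right).$$

This function, its Hessian, and the $\beta$-Hölder constant of its Hessian are bounded by $C$. By Lemma 4.1,

$$\nabla\Phi_0(x_h)=-\epsilon U_h\Pi e_1,\qquad\nabla^2\Phi_0(x_h)=U_h\Pi T\Pi U_h^T.$$

Now $\|e_1-\Pi e_1\|=\theta$ and $\|T-\Pi T\Pi\|\le2\|T\hat z\|=2/\|z\|$. So (4.3) yields

$$|f_h-\Phi_0(x_h)|\le C\ell^{2+\beta},\qquad\|g_h-\nabla\Phi_0(x_h)\|\le C\ell^{1+\beta},\qquad\|H_h-\nabla^2\Phi_0(x_h)\|\le C\ell^\beta.$$

Let $\pi_h$ be the quadratic polynomial whose value, gradient and Hessian at $x_h$ are these three differences. Set

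$$\Phi(x)=\Phi_0(x)+\sum_{h=1}^N\psi\!\left(\frac{4(x-x_h)}{c_0\ell}\right)\pi_h(x).$$

The summands have disjoint supports, so $\Phi$ has the data $f_h,g_h,H_h$ at $x_h$. For $0\le j\le3$, the $j$th derivative of the sum is bounded by $C\ell^{2+\beta-j}$. The Hessians of the sum at $x$ and $x'$ thus differ by at most

$$C\min\{\ell^\beta,\ \ell^{\beta-1}\|x-x'\|\}\le C\|x-x'\|^\beta.$$

Hence $\Phi$, its Hessian, and the Hölder constant of its Hessian are bounded by $C$.

*Step 5: a term which controls the linesearch.* Let $\chi_0\in C^2[0,\infty)$ equal $t^{2+\beta}$ on $[0,1]$ and have constant second derivative on $[1,\infty)$. Define

$$\chi(t)=\begin{cases}\big(t(\ell-t)/\ell\big)^{2+\beta},&0\le t\le\ell,\\ \chi_0(\operatorname{dist}(t,[0,\ell])),&\text{otherwise.}\end{cases}$$

Then $\chi$, $\chi'$ and $\chi''$ vanish at $0$ and at $\ell$, and $\chi(\ell-t)=\chi(t)$. On $[0,\ell]$, $\chi$ is $\ell^{2+\beta}$ times a fixed function of $t/\ell$. So $\chi''$ is bounded and $\beta$-Hölder continuous, with constants independent of $\ell$. Writing $\langle t\rangle=\min\{1,|t|\}^{2+\beta}$, we have

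$$\chi(t)\ge\tfrac18\min\{\langle t\rangle,\langle t-\ell\rangle\}. \tag{4.8}$$

For a constant $K_2$ chosen below, let

$$f(x)=\Phi(x)+K_2\big(\chi(5v_1/4)+\chi(v_2)\big)+\big(1-\psi(x/4)\big)\|x\|^2.$$

The added terms are nonnegative. They vanish at every $x_h$, along with their first two derivatives, so (i) holds. The last term makes the level sets compact. Provided $K_2$ depends only on $\beta$ and $\rho$, Assumption 2.1 holds with a constant $L_0(\beta,\rho)$.

*Step 6: the linesearches.* Fix $h<N$ and let $\varphi(t)=f(x_h+ts_h/\ell)$. On this line $\chi(5v_1/4)+\chi(v_2)=\chi(t)$. We apply Taylor's formula to $\Phi$ at $x_h$ and at $x_{h+1}$, using (4.7). At distances greater than 1 we use the boundedness of $\Phi$ instead. Together with (4.8), this gives

$$\varphi(t)\ge f_h-\epsilon\theta t+(K_2/8-C)\langle t\rangle\qquad\text{for }0\le t\le\ell/2, \tag{4.9}$$

$$\varphi(t)\ge f_{h+1}+(K_2/8-C)\langle t-\ell\rangle\qquad\text{for }t\ge\ell/2, \tag{4.10}$$

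where $C$ does not depend on $K_2$.

If $K_2>8C$, then (4.6), (4.9) and (4.10) show that $t=\ell$ is the unique global minimizer of $\varphi$ on $[0,\infty)$. The exact linesearch therefore returns $x_{h+1}$.

The Newton direction is $\epsilon U_hz=\rho^{-i}s_h$, so the Armijo linesearch tries $t=\rho^{-i}\ell,\ \rho^{1-i}\ell,\dots$ in this order. For $t\ge\ell/\rho$ we have $\langle t-\ell\rangle\ge(1-\rho)^3\ell^{2+\beta}$. By (4.6) and (4.10), a large enough $K_2=K_2(\beta,\rho)$ gives $\varphi(t)>f_h$ for all such $t$. These trials are rejected. The trial $t=\ell$ is accepted, because $f_h-f_{h+1}\ge\epsilon\theta\ell=-g_h^Ts_h$. This proves (ii). ∎

By (i), the Lanczos process at $x_h$ has the vectors $q_j=U_he_j$ and reproduces the entries of $T$. It remains to find a matrix $T$ with small $\theta$ on which the inner solver returns the full Newton direction.

### 4.3 How SYMMBK can be slow

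**Proposition 4.3** *Let $m\ge1$ be an integer, let $2^{-m}\le\epsilon\le1$, and let $n=2m+10$. There are a function $f$ on $\mathbb R^n$ with compact level sets and a point $x_1$, satisfying Assumption 2.1 with $L=L_0$, for which TN–BK has an $\epsilon$-run of length*

$$N\ge c_0^3\,(2^m/\epsilon)^\lambda.$$

*The run is the same for all $\phi>0$, all $\tau\in(0,1)$, and all choices, adaptive or not, of $\omega\in(0,1]$ and $\nu_h\in[0,1)$. For $h\le N$ the Hessian at $x_h$ is nonsingular, and*

$$\|x_h\|<2,\qquad\|p_h\|\le\tfrac32\,2^m\epsilon,\qquad\nabla f(x_h)^Tp_h=-\|\nabla f(x_h)\|^2. \tag{4.11}$$

*Proof* Let $k=2m+1$, and let $T$ have the entries

$$\delta_1=1,\quad\delta_2=4,\quad\delta_3=\dots=\delta_k=0,\qquad\gamma_{2j}=2,\quad\gamma_{2j+1}=1\quad(1\le j\le m). \tag{4.12}$$

Its leading $2\times2$ block has norm 5 and its row sums are at most 7, so $5\le\|T\|\le7$.

Consider a system $Ad=b$ whose Lanczos matrix is $T$. Since $\|A\|\ge5$, we have $\omega\eta\gamma_2^2<1$. The first pivot is thus the scalar 1, and the next Schur complement has leading entry $4-2^2=0$. By (2.3), the second pivot is

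$$\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The $(2,2)$ entry of its inverse is zero, so the next leading entry is again zero. By induction, the remaining pivots all equal this matrix. In particular, $T$ is nonsingular.

Direct substitution shows that, for $0\le j\le m$,

$$T_{2j+1}^{-1}e_1=\big(1,\,0,\,-2,\,0,\,4,\,\dots,\,0,\,(-2)^j\big)^T. \tag{4.13}$$

By (2.4), the residual at row $2j+1<k$ has norm $2^{j+1}\|b\|$, so (2.2) fails there. Also $\gamma_2,\dots,\gamma_k\ge1>\tau$. The inner iterations therefore continue up to row $k$.

The first term of $d_k$ is $\zeta_1w_1=b$, and $\phi$ is not used. In the pivot on rows $2j,2j+1$ we have $\zeta_{2j}=0$, because $\delta_{2j+1}=0$. The other term of that pivot is orthogonal to $b$ by (2.5). No term is reversed, and $p$ is the Newton direction.

By (4.13), $z=T^{-1}e_1$ satisfies $z_1=1$ and $\|z\|^2=(4^{m+1}-1)/3$. Hence $2^m\le\|z\|\le\frac32\,2^m$, condition (4.2) holds, and $\theta\le2^{-m}$. Proposition 4.2 now gives the run, and $p_h=\epsilon U_hz$ gives (4.11). ∎

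Combining this example with Sect. 3, we obtain our main result.

**Proposition 4.4** *Consider TN–BK under Assumption 2.1, with a fixed $L\ge L_0$.*

*(a) Let $M\ge3$ and $\epsilon\in(0,1]$. Over all dimensions, the greatest length of an $\epsilon$-run along which $\|p_h\|\le M$ is*

$$\Theta\big((M/\epsilon^2)^\lambda\big),\qquad\text{that is,}\quad\Theta\big(M^{3/2}\epsilon^{-3}\big)\ \text{ for }\beta=1.$$

*This order is attained in dimension $n\le2\log_2(M/\epsilon)+10$, by a run which satisfies (1.3) with $\sigma=1$ and lies in a ball of radius 2.*

*(b) For every even $n\ge12$ there is a $1$-run in $\mathbb R^n$ of length at least $c_0^3\,2^{\lambda(n-10)/2}$. For fixed $\epsilon$ and fixed parameters, with $\omega\ge\omega_0>0$, the greatest length of an $\epsilon$-run in $\mathbb R^n$ is $2^{\Theta(n)}$ as $n\to\infty$.*

*Proof* The upper bounds are Proposition 3.3(a) and (b).

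For (a), let $m$ be the largest integer with $\frac32\,2^m\epsilon\le M$. Then $m\ge1$ and $2^m\epsilon>M/3\ge1$. Proposition 4.3 gives a run with the stated properties and with $N\ge c_0^3\,(M/(3\epsilon^2))^\lambda$.

For (b), use Proposition 4.3 with $\epsilon=1$, and note that a $1$-run is an $\epsilon$-run. For odd $n$, add the term $x_n^2/2$ to the example in dimension $n-1$ and start with this new variable equal to zero. ∎

Proposition 3.3(b) shows that a run of length of order $\epsilon^{-2\lambda}$ requires $n=\Omega(\log(1/\epsilon))$ when the parameters are fixed. So, for fixed $M$, the dimension in (a) has the smallest possible order.

If the Hessian is only assumed to be continuous and bounded, the proof of Proposition 3.3(a) applies with $\beta=0$ and gives $O(M^2\epsilon^{-4})$. Since $2\lambda\to4$ as $\beta\to0$, part (a) shows that this exponent cannot be lowered.

**Remark 4.5** For the matrix (4.12), all the pivots are orthogonal matrices and the entries of $S_k$ are bounded by 2. Nevertheless, $\zeta_k=(-2)^m\|b\|$, so $\|S_k^{-1}\|\ge2^m$. Hence the estimate of $\|S_k^{-1}\|$ in [3, (3.15)], which is linear in $k$, cannot hold for large $k$. Our proofs do not use it.

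### 4.4 Comparison with the CG method

**Proposition 4.6** *Let $n\ge11$ and $\epsilon\in(0,1]$. There are $f$ and $x_1$ satisfying Assumption 2.1 on $\mathbb R^n$ with $L=L_0$, for which TN–CG has an $\epsilon$-run of length*

$$N\ge c_0^3\left(\frac{\sqrt{n-10}}{2\epsilon\,\nu(\epsilon)}\right)^\lambda.$$

*Along the run $\|x_h\|<2$ and the Hessians are positive definite. In particular, for $\beta=1$, fixed $L\ge L_0$ and $\nu(t)=\min\{1/2,\sqrt t\}$, the greatest length of an $\epsilon$-run is $\Theta(n^{3/4}\epsilon^{-9/4})$.*

*Proof* Let $k=n-9$ and $s=2\nu(\epsilon)\le1$. Let $S$ be the unit lower bidiagonal matrix of order $k$ with subdiagonal $(s,1,\dots,1)$. For $\xi\in(0,1]$, set

$$T=S\operatorname{diag}(1,\dots,1,\xi)\,S^T.$$

This matrix is positive definite and tridiagonal, its off-diagonal entries are positive, and $\|T\|\le4$.

By (2.4), the relative CG residual after $j$ steps, $1\le j<k$, is $|e_{j+1}^TS^{-1}e_1|=s>\nu(\epsilon)$. So, when $\|b\|=\epsilon$, the CG method performs $k$ steps and returns the Newton direction.

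The vector $z=T^{-1}e_1$ has $z_1=1+(k-2)s^2+s^2/\xi\ge1$. As $\xi\to0$, its norm tends to infinity and its direction tends to that of $\pm S^{-T}e_k$. The entries of the latter vector have moduli $(s,1,\dots,1)$. For small $\xi$, therefore, (4.2) holds and $\theta\le s/\sqrt{k-1}$.

Proposition 4.2 gives the lower bound. The last statement follows by combining it with Proposition 3.3(c). ∎

**Remark 4.7** The construction also applies to Newton's method without truncation. Take

$$T=\begin{pmatrix}1&\epsilon\\ \epsilon&2\epsilon^2\end{pmatrix},\qquad z=(2,-1/\epsilon)^T,\qquad\theta\le2\epsilon.$$

For $\beta=1$, Proposition 4.2 gives an $\epsilon$-run of length $\Omega(\epsilon^{-3})$ in $\mathbb R^{11}$. The Hessians at its iterates are positive definite, and the Newton directions satisfy (1.3) with $M=\sqrt5$ and $\sigma=2$.

## 5 Conclusions

For bounded and Lipschitz continuous Hessians, the gradient–related property sought in [3] yields the complexity bound $O(\epsilon^{-3})$, and no better bound independent of the dimension. Adapting $\omega$, changing the forcing sequence or minimizing exactly along the search direction does not lower the exponent.

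The gap between the two inner solvers comes from (2.5). Before truncation, each CG term gives descent in proportion to its length, up to the factor $\nu_h/\sqrt n$. The second term of a $2\times2$ pivot gives none, and its length can double at every pivot. By Lemma 3.2, a uniform positive lower bound on the cosine of the angle between $p_h$ and $-\nabla f(x_h)$ would restore the bound $O(\epsilon^{-2})$.

These are worst-case statements in exact arithmetic, on functions with very ill-conditioned Hessians. They do not conflict with the favourable CUTEst results in [3]. They also do not cover the steepest descent fallback which the code in [3] uses for nearly singular Hessians. Truncation rules based on the quadratic model, and nonmonotone linesearches, would require a separate analysis.
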